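\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bm}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\operatorname{cx}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\Clip}{\mathsf{Clip}}
\newcommand{\Zoom}{\mathsf{Zoom}}
\newcommand{\Store}{\mathsf{Store}}
\newcommand{\Digit}{\mathsf{Digit}}

\title{No Block Size Is Enough: A Strict Hierarchy for Block Diagonal
ReLU Recurrent Networks on Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block diagonal recurrent matrices make recurrent neural networks (RNNs) cheaper to run and easier to read. For linear networks, blocks of size two suffice up to an arbitrarily small perturbation, and the same size has been recommended for nonlinear ones. This paper shows that no block size suffices for ReLU networks, even when the inputs are symbols and the arithmetic is exact. For every $d\ge3$ we construct a one-layer ReLU RNN with $d$ neurons, on a finite alphabet depending on $d$, such that every ReLU network with smaller blocks has error at least $1/2$ on some input sequence. This holds for all widths, depths and real weights. For a variant with one additional scalar recurrent neuron, a smaller error on all sequences of length $T$ requires $\Omega(\log T/\log\log T)$ blocks or, if the number of blocks is fixed, $\Omega(T)$ extra steps of computation. The results extend to piecewise polynomial cells of any fixed complexity.
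\end{abstract}
\textit{Keywords}: block diagonal recurrence, expressive power, lower bound, real-time computation, recurrent neural network

\section{Introduction}
Models for time-dependent data must balance the richness of their dynamics against the cost of running and understanding them. In the vanilla recurrent neural network (RNN) of \citet{elman}, every hidden neuron is fed back to every other. Many later designs confine feedback to single neurons \citep{indrnn} or to small groups, and rely on width and depth to make up the difference. Whether they can do so is a basic question about these designs.

The ParaRNN of \citet{cai} gives this question a precise form. Its recurrent matrix is block diagonal with blocks of size $d_s$. Their Theorem 1 shows that, in even dimensions, matrices similar to a direct sum of $2\times2$ blocks are dense, which settles the linear case. For a nonlinear activation they move the similarity transformation through the activation, point out that this step is only a modeling approximation, and recommend $d_s=2$. They also prove that deep ReLU ParaRNNs represent feedforward networks, and hence unrolled RNNs, at a size that grows with the sequence length $T$. The natural improvement would be a nonlinear counterpart of their Theorem 1, in which one ParaRNN with small blocks replaces a given RNN at all lengths.

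Earlier separations do not decide whether this is possible. Those for nonlinear cascades concern scalar recurrent neurons \citep{giles,knorozova}. Those for state space models concern updates that are linear in the state, and they assume limited precision \citep{shakerinava,zubic} or rest on conjectures in circuit complexity \citep{illusion,merrill}. For exact real arithmetic, \citet{moore} used counts of polynomial sign patterns to find languages with no real-time piecewise polynomial recognizer; see also \citet{koiran}. Such counts depend on the total state dimension, so on their own they cannot distinguish a small dense network from a large network of small blocks.

Section \ref{sec:network} constructs an RNN that cannot be decoupled at all. It has $d$ neurons, it reads symbols from a finite alphabet, and no fixed ReLU network with blocks of size $d-1$ follows it on all sequences. The difficulty is that a single neuron can store a symbol sequence without loss. Thus we cannot look for two sequences that lead to the same state. We show instead that the stored information cannot be retrieved in time, and we do so for one block after another on shrinking time scales.

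Several ingredients come from other areas. Shrinking epochs are the basis of the chronogram method of \citet{fredman}, and \citet{chen} use rapidly varying segment lengths in a layer-by-layer argument for Transformers. Hiding an entry of a long table behind a pointer is the index problem of one-way communication \citep{kremer}. The conclusion resembles the theorem of \citet{aanderaa} that each extra tape increases the power of a real-time Turing machine, although here the number of blocks is unrestricted. The algebraic tools are due to \citet{warren} and \citet{renegar}.

The contributions are threefold. First, each increase of the block size, starting from two, strictly increases the power of ReLU ParaRNNs, with no assumption on precision, weights, width or depth. Second, we prove a quantitative trade-off between the number of blocks, the sequence length and the delay allowed before answering. Both results are in Section \ref{sec:theory}. Third, the argument covers the gated and bilinear cells described in Section \ref{sec:extension}. Section \ref{sec:conclusion} discusses the limitations, and the proofs are in the Supplementary Material.

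\section{Motivation}\label{sec:motivation}
\subsection{ParaRNNs as Cascades}
Let $\Sigma$ be a finite alphabet, and call a sequence of its letters a word. A vanilla ReLU RNN reads $x_1,\dots,x_T\in\Sigma$ by
\begin{equation}\label{eq:rnn}
\bm h_t=\big(\bm W\bm h_{t-1}+\bm b(x_t)\big)_+\in\R^d,\qquad \bm h_0=\bm0,
\end{equation}
where $(\cdot)_+$ is the entrywise positive part. With one-hot inputs, the vectors $\bm b(x)$ are the columns of the input weight matrix. A ParaRNN has $L$ layers, each made of $K$ such networks of size $d_s$, followed by an aggregation step. Our lower bounds hold for a larger class.

\begin{definition}[Cascade]\label{def:cascade}
A map is \emph{$\kappa$-piecewise polynomial} if there are at most $\kappa$ test polynomials of degree at most $\kappa$ such that, on each set where their signs in $\{-,0,+\}$ are constant, the map is a polynomial of degree at most $\kappa$. A \emph{$(d_s,\kappa)$-cascade} with $M$ blocks has states $\bm z_t^{(l)}\in\R^{d_s}$, arbitrary initial values, and updates
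\[
\bm z_t^{(l)}=F_{l,x_t}\big(\bm z_{t-1}^{(1)},\dots,\bm z_{t-1}^{(l)},\ \bm z_t^{(1)},\dots,\bm z_t^{(l-1)}\big),\qquad 1\le l\le M,
\]
where each $F_{l,x}$ is $\kappa$-piecewise polynomial. Its output is an affine function of all the current states.
\end{definition}

A ReLU ParaRNN is a $(d_s,d_s)$-cascade, with the pre-activations as tests. This is so for any embedding of the letters, and skip connections are allowed. A position-wise ReLU layer consists of blocks that ignore their own past, so the networks in Section 4 of \citet{cai} have $M=K(L+1)$. Smaller blocks can be padded with zero neurons. We allow odd as well as even block sizes.

\subsection{Storing and Retrieving Information}
Number the letters $1,\dots,|\Sigma|$. The neuron $z_t=(z_{t-1}+x_t)/(|\Sigma|+1)$ takes different values on different words. A cascade therefore need not forget anything, and later blocks can extract the digits of $z_t$.

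What limits a cascade is the speed of retrieval. Suppose that each of the next $N$ letters is chosen from $Q$ possibilities, and fix the states of the earlier blocks. The continuations then put roughly $Q^N$ polynomial questions to the state of a given block. These questions divide $\R^{d_s}$ into roughly $Q^{d_sN}$ cells, up to a factor that is exponential in $N$ but does not depend on $Q$. In contrast, $d$ neurons can hold $d$ numbers of $N$ base-$Q$ digits, any one of which can be examined in about $N$ steps. When $d>d_s$ and $Q$ is large, one block must miss something.

Two blocks together may miss nothing, so this advantage has to be renewed. The RNN below uses what one block missed as a pointer into a fresh table of numbers. The table is too long for that block and its predecessors to retrieve in the remaining time. The selected entry then plays the same role against the next block.

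\section{A Recurrent Network That Cannot Be Decoupled}\label{sec:network}
\subsection{Model Formulation}
Fix integers $d\ge3$ and $q\ge1$, and put $Q=2^q$. Logarithms are to base two. The letter $C$, with or without a subscript, and the constants implied by $\lesssim$ and $\asymp$ depend only on $d$, $q$, $d_s$ and $\kappa$.

Let $\bm e_1,\dots,\bm e_d$ be the standard basis and $\bm v=\bm e_1+\bm e_2$. The vectors
\[
\bm\beta_0=\bm e_1,\quad \bm\beta_1=(Q-1)\bm e_1+Q\bm e_2+\bm e_3,\quad
\bm\beta_i=\bm e_{i+2}\ \ (2\le i\le d-2),\quad \bm\beta_{d-1}=\bm v
\]
form a basis of $\mathbb Z^d$. Define the recurrent matrix by $\bm W\bm\beta_i=\bm\beta_i+\bm\beta_{i+1}$, with $\bm\beta_d=\bm0$. It is an integer matrix similar to the Jordan block $\bm J_d(1)$. For $d=3$,
\[
\bm W=\begin{pmatrix}Q&1-Q&Q\\ Q&1-Q&Q+1\\ 1&-1&2\end{pmatrix}.
\]
Since $\bm W^t\bm e_1=\sum_i\binom ti\bm\beta_i$, we have
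\begin{equation}\label{eq:W}
\bm W\bm v=\bm v,\qquad \bm W\bm e_1=Q\bm v+\bm e_3,\qquad
g(t):=\bm e_1^\top\bm W^t\bm e_1=1+(Q-1)t+\binom t{d-1}.
\end{equation}

The letters encode instructions that act on a \emph{register} $\bm r\in\R^d$, as listed in Table \ref{tab:instructions}. The hidden state is the register plus one of three fixed offsets. A letter is a pair $x=(\bm c,\omega)$ of an offset and an instruction, and
\[
\bm b(x)=\bm a_\omega-\bm W\bm c.
\]
If $\bm h_{t-1}=\bm r+\bm c$ and $\|\bm W\bm r\|_\infty\le R-8$, then \eqref{eq:rnn} gives $\bm h_t=\omega(\bm r)+\bm c_\omega$. We identify a \emph{program}, that is, a sequence of instructions, with the word in which each letter carries the offset left by the preceding instruction. The initial offset is $\bm0$. The proofs keep the register in a ball whose radius depends only on $d$ and $q$, and the constant $R$ is fixed large enough for that ball.

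\begin{table}[t]
\centering
\caption{Instructions, where $\bm r'=\bm W\bm r$, $|\theta|\le8$, $j\in\{0,\dots,Q-1\}$, and $\bm1$ is the vector of ones.}
\label{tab:instructions}
\begin{tabular}{llll}
\toprule
$\omega$ & New register $\omega(\bm r)$ & Drive $\bm a_\omega$ & Offset $\bm c_\omega$\\
\midrule
$\Shift_\theta$ & $\bm r'+\theta\bm v$ & $R\bm1+\theta\bm v$ & $R\bm1$\\
$\Clip$ & $\bm r'+(-r_1')_+\bm e_1$ & $R(\bm1-\bm e_1)$ & $R(\bm1-\bm e_1)$\\
$\Zoom_j$ & $(r_1'-j)_+\bm e_1$ & $-j\bm e_1-R(\bm1-\bm e_1)$ & $\bm0$\\
$\Store_j$ & $(r_1'-j)_+\bm e_1+(r_2'-j)_+\bm e_2$ & $-j\bm v-R(\bm1-\bm v)$ & $\bm0$\\
\bottomrule
\end{tabular}
\end{table}

We use two networks. Both have $\Clip$, all $\Zoom_j$ and all $\Store_j$, and both output the first coordinate of $\bm h_T$, denoted by $f(x_1\cdots x_T)$. They differ in how they produce accurate shifts from finitely many letters.

The \emph{plain network} is \eqref{eq:rnn} with $\Shift_\theta$ for $\theta\in\{0,\pm1,\pm\gamma,\dots,\pm\gamma^\mu\}$. Here $\mu=64d^3$, and $\gamma\in(1/2,2/3)$ is a root of $\gamma^{\mu+1}=2\gamma-1$, which exists by the intermediate value theorem.

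The \emph{assisted network} has $\Shift_0$, $\Shift_4$, and two further instructions $\Digit_\epsilon$, $\epsilon\in\{0,4\}$, with drive $R\bm1-2\epsilon\bm v$ and offset $R\bm1$. It has one more recurrent neuron, which receives no feedback from $\bm h_t$:
\begin{equation}\label{eq:assisted}
\xi_t=\big(\xi_{t-1}/2+\epsilon(x_t)\big)_+,\qquad
\bm h_t=\big(\bm W\bm h_{t-1}+\xi_t\bm v+\bm b(x_t)\big)_+.
\end{equation}
Here $\xi_0=0$, $\epsilon(x)=\epsilon$ for $\Digit_\epsilon$, and $\epsilon(x)=-4$ for all other instructions. This is a two-layer ParaRNN of block size $d$, whose first layer computes $\xi_t$ and copies the one-hot input. Its alphabet has $3(2Q+5)$ letters.

\subsection{Model Interpretation}
The register alternates between two forms. In the first it is a pointer $p\bm v$, which $\bm W$ leaves fixed. For $k\ge2$, let $\rho_k$ be the least power of $Q$ that is at least $(2k)^{8d}$. We call $p_1\bm v,\dots,p_k\bm v$ a \emph{pointer set} if
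\[
0\le p_1<\dots<p_k<1,\qquad p_k-p_1\le\rho_k^{-1},\qquad p_{j+1}-p_j\ge\rho_k^{-2}.
\]
In the second form it carries $d$ numbers, the entries of
\[
\bm O\bm r=(\bm e_1^\top\bm W\bm r,\dots,\bm e_1^\top\bm W^d\bm r)^\top.
\]
Registers are \emph{$N$-separated} if their images under $\bm O$ lie in $[0,2)^d$ and are pairwise at distance at least $Q^{-N}$ in the maximum norm. The next two propositions hold for both networks. The first says that a pointer can select its own entry from a table supplied by the input.

\begin{proposition}[Writing]\label{prop:write}
Let $k\ge C_0$ and $N\ge C_0\log k$. There are integers $A\ge Q^{(d-1/4)N}$ and $\tau=\tau(k,N)$ with the following property. For every pointer set of size $k$ there are programs $w_{\bm s}$, indexed by $\bm s\in\{1,\dots,A\}^k$, of length $\tau$ and ending in a shift, such that the registers reached from $p_j\bm v$ by $w_{\bm s}$ and $w_{\bm s'}$ are $N$-separated whenever $s_j\ne s_j'$. For the assisted network, $\tau\lesssim k\rho_kN$.
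\end{proposition}

The mechanism is simple. Under repeated $\Shift_0$, the first coordinates of the $k$ registers trace horizontal lines. A well-placed $\Clip$ lifts only the lowest line, adding a multiple of a translate of $g$, and $d$ lifts record $d$ independent numbers. Since $g$ grows, the lifted line then rises above the others and exposes the next one.

For the reverse conversion, an \emph{$N$-reading program} consists of $i-1$ copies of $\Shift_0$, then
\[
\Zoom_{a_0},\ \Zoom_{a_1},\ \dots,\ \Zoom_{a_{j-1}},\ \Store_{a_j},
\]
and then copies of $\Shift_0$ up to total length $N+d+1$. Here $1\le i\le d$, $1\le j\le N$ and $a_0\in\{0,1\}$. There are at most $4dQ^N$ such programs.

\begin{proposition}[Reading]\label{prop:read}
Let $k\ge2$ and $N\ge C_0\log k$. Among any $Q^{N/4}$ or more $N$-separated registers, there are $k$ that a single $N$-reading program maps to a pointer set.
\end{proposition}

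\subsection{Parameter Selection}
The construction defeats $(d_s,\kappa)$-cascades whenever
\begin{equation}\label{eq:condition}
d_s(q+3\kappa)\le(d-7/8)\,q.
\end{equation}
Two choices are of interest:
\begin{equation}\label{eq:choices}
\text{(a)}\ \ d=d_s+1,\ \ q=24\kappa d_s;\qquad\qquad
\text{(b)}\ \ d=(3\kappa+1)d_s+1,\ \ q=1.
\end{equation}
Choice (a) gives the smallest possible gap in block size, at the price of a very large alphabet and large weights. Under choice (b) the assisted network has $27$ letters for every $d_s$. Against ReLU ParaRNNs with $d_s=2$, choice (b) uses a block of $15$ neurons.

\section{Theoretical Results}\label{sec:theory}
\subsection{A Strict Hierarchy in the Block Size}
We first quantify what one block can retrieve. For a finite set $\mathcal H$ of real polynomials, let $\cx(\mathcal H)=\log(m\Delta)$, where $m=\max\{2,|\mathcal H|\}$ and $\Delta$ is the larger of $1$ and the maximal degree. The \emph{sign vector} of $\mathcal H$ at a point lists the signs of its members there.

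Fix a $(d_s,\kappa)$-cascade and $0\le l<M$. Write the state of its first $l+1$ blocks as $(\bm y,\bm z)\in\R^{ld_s}\times\R^{d_s}$. Let $\mathcal H$ be a finite set of polynomials in $(\bm y,\bm z)$, and let $\mathcal V$ be a nonempty set of words of length $t$. The \emph{response} of a state lists, for each $w\in\mathcal V$, the sign vector of $\mathcal H$ after $w$ is read from that state.

\begin{proposition}[Capacity of one block]\label{prop:capacity}
There is a set $\mathcal H'$ of polynomials in $\bm y$, depending only on $\mathcal H$, $\mathcal V$ and the update maps, with
\[
\cx(\mathcal H')\lesssim M\big(\log|\mathcal V|+\cx(\mathcal H)+Mt\big),
\]
such that states whose $\bm y$-parts share a sign vector of $\mathcal H'$ have at most
\[
2^{\,d_s(\log|\mathcal V|+\cx(\mathcal H)+3\kappa t+5)}
\]
different responses.
\end{proposition}

The last bound does not involve $M$. All dependence on the earlier blocks has moved into $\mathcal H'$, and a long table absorbs that cost. Alternating Propositions \ref{prop:write} and \ref{prop:read} gives the main result.

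\begin{theorem}\label{thm:main}
Let $d_s\ge2$ and $\kappa\ge1$. Let $f$ be the output of the plain network with choice (a), which is a one-layer ReLU RNN with $d_s+1$ neurons. For every $M$ there is a $T_0(M)$ with the following property. For every $T\ge T_0(M)$ and every $(d_s,\kappa)$-cascade with at most $M$ blocks, there are words $u,u'\in\Sigma^T$ such that
\[
f(u)=0,\qquad f(u')\ge1,
\]
and the outputs of the cascade on $u$ and $u'$ have the same sign.
\end{theorem}

The cascade may depend on $T$. For ReLU ParaRNNs the number $d_s+1$ is optimal, since an RNN with $d_s$ neurons is itself a block. Say that a network recognizes the set of words on which its output is positive.

\begin{corollary}\label{cor:hierarchy}
For every $d_s\ge2$, ReLU ParaRNNs of block size $d_s+1$ recognize strictly more languages over finite alphabets than those of block size $d_s$, when width, depth and real weights are unrestricted.
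\end{corollary}

In the terminology of \citet{cai}, $\bm W$ has a single recurrence feature, of Type R-$d$. Their surrogate for this feature has the triangular recurrent matrix $\bm J_d(1)$ and is therefore a cascade of scalar blocks. Thus a similarity transformation can change the required block size from $1$ to $d$. At any fixed network size, the obstruction also survives a perturbation that destroys the Jordan block.

\begin{corollary}\label{cor:open}
In the setting of Theorem \ref{thm:main}, fix $M$ and $T\ge T_0(M)$. There is a neighborhood of $\bm W$, depending on $T$, such that for every recurrent matrix in it, every $(d_s,\kappa)$-cascade with at most $M$ blocks differs from the resulting RNN by at least $1/4$ on some word of length $T$. This neighborhood contains matrices that are diagonalizable over $\R$.
\end{corollary}

\subsection{Non-Asymptotic Bounds on Size and Delay}
The proof gives a very large $T_0(M)$ for the plain network, because accurate shifts take exponential time there. The assisted network removes this loss. We also let the cascade continue after the input has ended, by reading a blank letter that has its own $\kappa$-piecewise polynomial updates.

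\begin{theorem}\label{thm:rate}
Let $d_s\ge2$ and $\kappa\ge1$, and let $f$ be the output of the assisted network with either choice in \eqref{eq:choices}. There is a constant $C$ with the following property. Suppose that $M\ge2$, $D\ge0$ and
\[
T\ge(D+1)M^{CM}.
\]
Then for every $(d_s,\kappa)$-cascade with at most $M$ blocks there are $u,u'\in\Sigma^T$ with $f(u)=0$ and $f(u')\ge1$ such that, for each $0\le j\le D$, its outputs on $u$ and $u'$ followed by $j$ blanks have the same sign.
\end{theorem}

\begin{corollary}\label{cor:rate}
Take $\kappa=d_s$ in Theorem \ref{thm:rate}, and let $T$ be large. Consider a ReLU ParaRNN with $L$ recurrent layers of $K$ blocks of size $d_s$, one fully connected ReLU layer of the same width, and a linear output. If it approximates $f$ on $\Sigma^T$ with uniform error less than $1/2$, then
\[
KL\gtrsim\frac{\log T}{\log\log T}.
\]
If it attains that error after reading $D$ blanks, then $D+1>TM^{-CM}$, where $M=K(L+1)$.
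\end{corollary}

Hence the dependence on $T$ cannot be removed from the representation results of \citet{cai}, even for a target of constant size on $27$ letters. A ParaRNN of fixed size could catch up only by running for a constant fraction of the sequence length after the input ends.

\section{Extension to Other Recurrent Networks}\label{sec:extension}
Theorems \ref{thm:main} and \ref{thm:rate} apply to every cell that fits Definition \ref{def:cascade}. The target depends on the cell through $d_s$ and $\kappa$, and not on its weights.

Consider first a block of $m$ long short-term memory (LSTM) cells with hard sigmoid and hard tanh activations. Its state has dimension $2m$. Each cell needs eight affine tests for its three gates and its candidate state. The new cell state is one of $27$ polynomials of degree at most two, each of which is compared with $\pm1$, and the output has degree at most three. A block diagonal LSTM of this kind is therefore a $(2m,62m)$-cascade. By Theorem \ref{thm:main}, none of them follows a certain vanilla ReLU RNN with $2m+1$ neurons at all lengths.

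Consider next linear recurrences $\bm z_t=\bm A_t\bm z_{t-1}+\bm b_t$ with block diagonal $\bm A_t$. Suppose that the entries of $\bm A_t$ and $\bm b_t$ are computed by ReLU networks from the current letter and the earlier layers. The neurons of these networks are memoryless blocks, and each recurrent update has degree two. The model is then a $(d_s,2)$-cascade, and both theorems apply without a precision assumption.

\section{Conclusion and Discussion}\label{sec:conclusion}
Decoupling into small blocks is a linear phenomenon that has no length-independent counterpart for ReLU networks. In every dimension $d\ge3$, some RNN on a finite alphabet needs all $d$ neurons in one feedback loop. This does not contradict the good empirical performance of $d_s=2$, but an explanation of that performance must use properties of the tasks.

Three questions remain open. First, the size bound in Corollary \ref{cor:rate} is nearly logarithmic, whereas unrolling gives a size polynomial in $T$, and we do not determine the true order. Second, the hard words depend on the cascade, so our results concern uniform error. They do not give a constant prediction error under one fixed input distribution. Third, the smooth tanh and sigmoid activations are not piecewise polynomial, and Proposition \ref{prop:capacity} does not cover them.

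\begin{thebibliography}{99}
\bibitem[Aanderaa(1974)]{aanderaa}
Aanderaa, S. O. (1974). On $k$-tape versus $(k-1)$-tape real time computation. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 75--96.
\bibitem[Cai et~al.(2026)]{cai}
Cai, Y., Li, L., Huang, F. and Li, G. (2026). ParaRNN: An interpretable and parallelizable recurrent neural network for time-dependent data. arXiv:2605.02692.
\bibitem[Chen et~al.(2024)]{chen}
Chen, L., Peng, B. and Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
\bibitem[Elman(1990)]{elman}
Elman, J. L. (1990). Finding structure in time. \emph{Cognitive Science} 14, 179--211.
\bibitem[Fredman and Saks(1989)]{fredman}
Fredman, M. and Saks, M. (1989). The cell probe complexity of dynamic data structures. In \emph{Proceedings of STOC}, 345--354.
\bibitem[Giles et~al.(1995)]{giles}
Giles, C. L., Chen, D., Sun, G.-Z., Chen, H.-H., Lee, Y.-C. and Goudreau, M. W. (1995). Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution. \emph{IEEE Transactions on Neural Networks} 6, 829--836.
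\bibitem[Goldberg and Jerrum(1995)]{goldberg}
Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.
\bibitem[Knorozova and Ronca(2023)]{knorozova}
Knorozova, N. A. and Ronca, A. (2023). On the expressivity of recurrent neural cascades. arXiv:2312.09048.
\bibitem[Koiran and Sontag(1998)]{koiran}
Koiran, P. and Sontag, E. D. (1998). Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Applied Mathematics} 86, 63--79.
\bibitem[Kremer et~al.(1999)]{kremer}
Kremer, I., Nisan, N. and Ron, D. (1999). On randomized one-round communication complexity. \emph{Computational Complexity} 8, 21--49.
\bibitem[Li et~al.(2018)]{indrnn}
Li, S., Li, W., Cook, C., Zhu, C. and Gao, Y. (2018). Independently recurrent neural network (IndRNN): Building a longer and deeper RNN. In \emph{Proceedings of CVPR}.
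\bibitem[Merrill et~al.(2024)]{illusion}
Merrill, W., Petty, J. and Sabharwal, A. (2024). The illusion of state in state-space models. In \emph{Proceedings of ICML}.
\bibitem[Merrill et~al.(2026)]{merrill}
Merrill, W., Jiang, H., Li, Y., Lin, A. and Sabharwal, A. (2026). Why are linear RNNs more parallelizable? arXiv:2603.03612.
\bibitem[Moore(1998)]{moore}
Moore, C. (1998). Dynamical recognizers: Real-time language recognition by analog computers. \emph{Theoretical Computer Science} 201, 99--136.
\bibitem[Renegar(1992)]{renegar}
Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. \emph{Journal of Symbolic Computation} 13, 255--352.
\bibitem[Shakerinava et~al.(2026)]{shakerinava}
Shakerinava, M., Khavari, B., Ravanbakhsh, S. and Chandar, S. (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
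\bibitem[Warren(1968)]{warren}
Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.
\bibitem[Zubi\'c et~al.(2026)]{zubic}
Zubi\'c, N., Li, Q., Wang, Y. and Scaramuzza, D. (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Material}\end{center}

Section \ref{app:network} proves the writing and reading properties of the two networks. Section \ref{app:capacity} bounds the capacity of one block. Section \ref{app:main} combines them to prove the theorems and corollaries.

\section{Proofs for Section \ref{sec:network}}\label{app:network}
On the nonnegative integers, the function $g$ in \eqref{eq:W} is increasing and takes positive integer values. Moreover, $g(t)\asymp(1+t)^{d-1}$ and $\|\bm W^t\bm e_1\|_\infty\lesssim g(t)$.

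The matrix $\bm O$ is invertible. Indeed, $\bm e_1^\top(\bm W-\bm I)^i\bm\beta_j$ equals $1$ for $i+j=d-1$ and $0$ for $i+j\ge d$. Hence the rows $\bm e_1^\top\bm W^i$, $0\le i<d$, are independent, and $\bm W$ is invertible. In particular, all registers with $\bm O\bm r\in[0,2)^d$ lie in a fixed ball.

\subsection{Accurate Shifts}
\begin{lemma}\label{lem:shift}
For each $N\ge1$ there are an integer $\ell_N\ge1$ and a set $\Theta_N\subset[0,2]$ that meets every closed subinterval of $[0,2]$ of length $Q^{-N}$, with the following property. Whenever $|\theta|\in\Theta_N$, some program of length $\ell_N$, ending in a shift, takes each register $\bm r$ through the values
\[
\bm W^t\bm r+\theta_t\bm v,\qquad |\theta_t|\le8,\qquad \theta_{\ell_N}=\theta.
\]
For the assisted network $\ell_N=qN+4$. For both networks $\ell_N\lesssim Q^{N/(16d^3)}$.
\end{lemma}

We call this program the \emph{translation by $\theta$}. In the assisted network it is started with $\xi=0$.

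\begin{proof}
Since $\bm W\bm v=\bm v$, successive shifts add up.

Consider the plain network, and let $m=2qN$. Given $a\in[0,2]$, subtract $\gamma^0,\gamma^1,\dots,\gamma^m$ in turn, skipping a term if it would make the remainder negative. As $\gamma>1/2$, the remainder after step $j$ is at most $\gamma^j$. The sum of the terms used therefore lies in $[a-Q^{-N},a]$, because $\gamma^m\le(4/9)^{qN}\le Q^{-N}$. Let $\Theta_N$ be the set of these sums.

For $j>\mu$ we have $\gamma^j=2\gamma^{j-\mu}-\gamma^{j-\mu-1}$. By induction, $\gamma^j$ is a sum of at most $3^{j/\mu}$ numbers $\pm\gamma^i$ with $0\le i\le\mu$. After padding with zeros, each $\theta$ with $|\theta|\in\Theta_N$ is thus a sum of exactly
\[
\ell_N=\big\lceil(m+1)3^{m/\mu}\big\rceil\lesssim Q^{4N/\mu}=Q^{N/(16d^3)}
\]
available shifts, all in $[-1,1]$. Order them by always choosing a term whose product with the current partial sum is nonpositive, for as long as one exists. The partial sums stay in $[-1,1]$ until then, and afterwards move monotonically to $\theta$.

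In the assisted network $\xi_t<8$ always holds. Every instruction other than $\Digit_\epsilon$ therefore sets $\xi_t=0$ and acts as in Table \ref{tab:instructions}. By \eqref{eq:assisted}, $\Digit_\epsilon$ acts as a shift by $\xi_t-2\epsilon=\xi_{t-1}-\xi_t$. Starting from $\xi_0=0$, a run of $t$ digit instructions thus shifts by $-\xi_t$. For $t=qN+3$, the digits can make $\xi_t$ any multiple of $Q^{-N}$ in $[0,8)$. A final $\Shift_4$ resets $\xi$ and gives any multiple of $Q^{-N}$ in $(-4,4]$. Take $\Theta_N=Q^{-N}\mathbb Z\cap[0,2]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:write}}
\paragraph{Step 1: Parameters.}
Write $\rho=\rho_k$, $\ell=\ell_N$ and $\lambda=2\ell+1$. Let $\Gamma$ be the least integer with $\Gamma\ge2d\lambda$ and $g(\Gamma)\ge6d\rho\,g(d\lambda)$. Then $\Gamma\lesssim\rho\ell$. Put
\[
\tau=k\Gamma,\qquad \varepsilon=\frac{2}{\rho\,g(\Gamma)},\qquad \eta=Q^{-N+N/(8d)}.
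\]
For the assisted network this gives $\tau\lesssim k\rho N$. If $C_0$ is large enough, then
\begin{gather}
3d\varepsilon\,g(d\lambda)\le\rho^{-2},\qquad
\varepsilon\,g(\Gamma)=2/\rho,\qquad
3d\varepsilon\,g(\tau+d)\le1,\label{eq:sizes}\\
\max\big\{2/\varepsilon,\ d!\,g(\tau+d)^{d-1}\big\}\le Q^{N/(8d)}.\label{eq:loss}
\end{gather}
The first two relations hold by definition. The third follows from
\[
3d\varepsilon\,g(\tau+d)\lesssim k^{d-1}/\rho,\qquad \rho\ge(2k)^{8d},\qquad k\ge C_0.
\]
The left side of \eqref{eq:loss} is $\lesssim(k\rho\ell)^{d^2}\lesssim(k\rho)^{d^2}Q^{N/(16d)}$ by Lemma \ref{lem:shift}. So \eqref{eq:loss} follows from $\rho\le Q(2k)^{8d}$ and $N\ge C_0\log k$. It implies $Q^{-N}\le\eta\le\varepsilon$.

Let $\mathcal A=(\varepsilon+2\eta\mathbb Z)\cap[\varepsilon,2\varepsilon]$. By \eqref{eq:loss},
\[
|\mathcal A|\ge\varepsilon/(2\eta)\ge Q^{N-N/(4d)}.
\]
Put $A=|\mathcal A|^d\ge Q^{(d-1/4)N}$, and regard each table entry $s_j$ as a vector $(s_{j,1},\dots,s_{j,d})\in\mathcal A^d$.

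\paragraph{Step 2: The program.}
For $\theta\in\Theta_N$, a \emph{lift to $\theta$ at time $t$} consists of the translation by $-\theta$, a $\Clip$ at time $t$, and the translation by $\theta$. It takes $\lambda$ steps. Compare it with $\lambda$ copies of $\Shift_0$, and let $y$ be the first coordinate that those would give at time $t$. At every time $t'\ge t+\ell$, the lift has added
\[
(\theta-y)_+\,\bm W^{t'-t}\bm e_1
\]
to the register. We call $y$ the \emph{level} at time $t$ and $(\theta-y)_+$ the \emph{gain}.

The program $w_{\bm s}$ makes lifts at the times
\[
t_{j,i}=(j-1)\Gamma+i\lambda,\qquad 1\le j\le k,\quad 1\le i\le d,
\]
and applies $\Shift_0$ at all other times up to $\tau$. The lifts do not overlap, since $\Gamma\ge2d\lambda$. Call the trajectory that starts from $p_j\bm v$ run $j$. We choose the thresholds in order of time so that the lift at $t_{j,i}$ has gain
\begin{equation}\label{eq:gain}
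\alpha_{j,i}\in[s_{j,i},s_{j,i}+\eta]\subset[\varepsilon,3\varepsilon]
\end{equation}
in run $j$, and gain zero in every other run.

Suppose that this holds for all earlier lifts. The level of run $j$ at time $t_{j,i}$ is
\[
y=p_j+\sum_{i'<i}\alpha_{j,i'}\,g\big((i-i')\lambda\big).
\]
By \eqref{eq:sizes}, $y+s_{j,i}+\eta\le p_j+\rho^{-2}\le2$. So we can choose $\theta\in\Theta_N\cap[y+s_{j,i},y+s_{j,i}+\eta]$. This gives \eqref{eq:gain} in run $j$, and $\theta\le p_j+\rho^{-2}$.

A run $j'>j$ has had no gain so far. Its level is $p_{j'}\ge p_j+\rho^{-2}\ge\theta$. A run $j'<j$ received its first gain at least $\Gamma$ steps earlier. Its level is at least
\[
p_{j'}+\varepsilon g(\Gamma)=p_{j'}+2/\rho\ge p_j+1/\rho\ge\theta.
\]
Both therefore have gain zero, which completes the induction.

Throughout, each register is a multiple of $\bm v$, with coefficient at most $11$ in absolute value, plus at most $d$ terms $\alpha\bm W^t\bm e_1$ with $0\le\alpha\le3\varepsilon$ and $t\le\tau$. By \eqref{eq:sizes}, it stays in a fixed ball.

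\paragraph{Step 3: Separation.}
The final register $\bm r$ of run $j$ satisfies
\[
\bm O\bm r=p_j\bm1+\bm H_j\bm\alpha_j,\qquad
\bm H_j=\big(g(\tau+i'-t_{j,i})\big)_{1\le i',i\le d},
\]
where $\bm\alpha_j=(\alpha_{j,1},\dots,\alpha_{j,d})^\top$. By \eqref{eq:sizes}, $\bm O\bm r\in[0,2)^d$.

The matrix $\bm H_j$ is invertible. To see this, suppose that $\bm H_j\bm c=\bm0$. The polynomial
\[
\sum_ic_i\,g(t-t_{j,i})=\sum_{m=0}^{d-1}\frac{(-1)^m}{m!}\,g^{(m)}(t)\sum_ic_i\,t_{j,i}^m
\]
has degree less than $d$ and has $d$ zeros, so it vanishes. The derivatives $g^{(m)}$ have distinct degrees, so all the inner sums vanish. The Vandermonde determinant then gives $\bm c=\bm0$.

Since $\bm H_j$ has integer entries, Cramer's rule and \eqref{eq:loss} bound the $\ell_\infty$ operator norm of $\bm H_j^{-1}$ by $d!\,g(\tau+d)^{d-1}\le Q^{N/(8d)}$. If $s_j\ne s_j'$, the two gain vectors differ by at least $\eta$ in some coordinate, by \eqref{eq:gain} and the spacing of $\mathcal A$. The two values of $\bm O\bm r$ therefore differ by at least $\eta Q^{-N/(8d)}=Q^{-N}$. \qed

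\subsection{Proof of Proposition \ref{prop:read}}
Write $\rho_k=Q^\nu$. An interval of \emph{order} $m$ is one of the form $[aQ^{-m},(a+1)Q^{-m})\subset[0,2)$ with $a$ an integer. The vectors $\bm O\bm r$ lie in distinct products of intervals of order $N$. Hence, for some $i$, the set $Y$ of values $\bm e_1^\top\bm W^i\bm r$ meets at least $Q^{N/(4d)}$ intervals of order $N$.

We claim that, for some $m$ with $\nu<m<N$, some interval of order $m$ contains at least $2k$ intervals of order $m+\nu$ that meet $Y$. Suppose not, and pass through the orders $\nu+1,2\nu+1,\dots$. At most $N/\nu$ steps reach an order of at least $N$, and each step multiplies the number of intervals met by less than $2k$. Since $2k\le Q^{\nu/(8d)}$, the number of intervals of order $N$ that meet $Y$ is at most
\[
2Q^{\nu+1}(2k)^{N/\nu}\le2Q\rho_k\,Q^{N/(8d)}.
\]
This is less than $Q^{N/(4d)}$ when $N\ge C_0\log k$, which proves the claim.

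Take one point of $Y$ from every other one of these $2k$ intervals. This gives $y_1<\dots<y_k$ in one interval of order $m$, with gaps of at least $Q^{-m-\nu}$. They share their integer part $a_0\in\{0,1\}$ and their first $j=m-\nu$ base-$Q$ digits $a_1,\dots,a_j$.

Apply the reading program with these parameters to the corresponding registers. If $\bm e_1^\top\bm W^i\bm r=y$, then after $\Zoom_{a_0}$ the register is $(y-a_0)\bm e_1$. By \eqref{eq:W}, for $z\ge0$,
\[
\Zoom_a(z\bm e_1)=(Qz-a)_+\bm e_1,\qquad \Store_a(z\bm e_1)=(Qz-a)_+\bm v.
\]
The program therefore ends at $p\bm v$, where $p$ is the fractional part of $Q^jy$. The $k$ values of $p$ lie in an interval of length $Q^{j-m}=\rho_k^{-1}$ and have gaps of at least $\rho_k^{-2}$. All $k$ registers stay in a fixed ball. \qed

\section{Proof of Proposition \ref{prop:capacity}}\label{app:capacity}
We use two published results. Both allow arbitrary real coefficients.

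\begin{lemma}[\citealp{warren}; \citealp{goldberg}]\label{lem:warren}
Any $m\ge p$ polynomials of degree at most $\Delta\ge1$ in $p$ variables have at most $(8e\Delta m/p)^p$ sign vectors. Consequently, every finite set $\mathcal G$ of polynomials on $\R^p$ has at most $2^{p(\cx(\mathcal G)+5)}$ sign vectors.
\end{lemma}

For $m<p$, the consequence follows from the trivial bound $3^m$.

\begin{lemma}[\citealp{renegar}, Part I, Theorem 1.2]\label{lem:qe}
There is an absolute constant $C_*$ with the following property. Let $S\subset\R^p\times\R^n$, with $p,n\ge1$, be defined by a Boolean combination of sign conditions on a finite set $\mathcal G$ of polynomials. Then the projection of $S$ to $\R^p$ is defined by a Boolean combination of sign conditions on polynomials whose number and degrees are at most $2^{C_*pn\cx(\mathcal G)}$.
\end{lemma}

\paragraph{Step 1: Pulling back through one update.}
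Suppose that we have at most $m$ polynomials of degree at most $\Delta$, and that we substitute a $\kappa$-piecewise polynomial map for some of their variables. The signs of the resulting functions are determined by the signs of the tests of the map and of the compositions with each of its at most $3^\kappa$ pieces. These are at most $\kappa+3^\kappa m\le4^\kappa m$ polynomials of degree at most $\kappa\Delta\le2^\kappa\Delta$. One substitution therefore raises the bound on $\cx$ by at most $3\kappa$.

\paragraph{Step 2: Fixed earlier blocks.}
Fix $\bm y$ and $w\in\mathcal V$. The whole trajectory of the first $l$ blocks is then fixed. The state after $w$ is obtained from $\bm z$ by $t$ substitutions. Taking the union over $w$, we find that the response is determined by the signs of a set of polynomials in $\bm z$ with
\[
\cx\le\log|\mathcal V|+\cx(\mathcal H)+3\kappa t.
\]
Let $\mathcal R(\bm y)$ be the set of responses of $(\bm y,\bm z)$ as $\bm z$ ranges over $\R^{d_s}$. By Lemma \ref{lem:warren}, $|\mathcal R(\bm y)|$ obeys the bound in the proposition. If $l=0$, we take $\mathcal H'=\emptyset$ and are done.

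\paragraph{Step 3: Variable earlier blocks.}
Now let $\bm y$ vary as well. Pulling back through one time step takes $l+1\le M$ substitutions, made in the order $l+1,l,\dots,1$. The response is thus determined by the sign vector of a set $\mathcal G$ of polynomials in $(\bm y,\bm z)$ with
\[
\cx(\mathcal G)\le X:=\log|\mathcal V|+\cx(\mathcal H)+3\kappa Mt.
\]
By Lemma \ref{lem:warren}, at most $2^{Md_s(X+5)}$ sign vectors of $\mathcal G$ occur. Apply Lemma \ref{lem:qe} to the set on which each of them occurs, and let $\mathcal H'$ collect all the resulting polynomials in $\bm y$. Then
\[
\cx(\mathcal H')\le Md_s(X+5)+2C_*Md_s^2X\lesssim MX.
\]
The sign vector of $\mathcal H'$ at $\bm y$ determines which sign vectors of $\mathcal G$ occur on $\{\bm y\}\times\R^{d_s}$. Hence it determines $\mathcal R(\bm y)$. States whose $\bm y$-parts share that sign vector have all their responses in this one set, whose size was bounded in Step 2. \qed

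\section{Proofs for Section \ref{sec:theory}}\label{app:main}
\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:rate}}
We treat both networks together, under condition \eqref{eq:condition}. For Theorem \ref{thm:main} take $D=0$. After adding idle blocks, we may assume that the cascade has exactly $M\ge2$ blocks.

\paragraph{Step 1: Choosing the time scales.}
We define sets $\mathcal H_l$ of polynomials in the state of the first $l$ blocks, and lengths $\tau_l$, for $l=M,M-1,\dots,0$. Let $k$ be an integer to be fixed below. Put $k_M=2$, and $k_l=k$ for $l<M$.

Write $\rho_2=Q^\nu$ and let $\tau_M=2\nu+2$. Pull the output function back through $0,1,\dots,D$ blanks, as in Section \ref{app:capacity}. This gives a set $\mathcal H_M$ whose sign vector determines the signs of all $D+1$ outputs, with $\cx(\mathcal H_M)\lesssim M(D+1)$.

Given $\mathcal H_{l+1}$ and $\tau_{l+1}$, put
\begin{equation}\label{eq:scale}
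N_l=\big\lceil C_1\big(\tau_{l+1}+\cx(\mathcal H_{l+1})+\log k\big)\big\rceil,
\end{equation}
where $C_1\ge\max\{1,C_0\}$ is a large constant. Let $\mathcal V_l$ consist of all $N_l$-reading programs, encoded as they would be after a shift, each followed by an arbitrary word of length $\tau_{l+1}$. These words have length $t_l=N_l+d+1+\tau_{l+1}$, and
\[
\log|\mathcal V_l|\le qN_l+\log(4d)+\tau_{l+1}\log|\Sigma|.
\]
Let $\mathcal H_l$ be the set given by Proposition \ref{prop:capacity} for $\mathcal H_{l+1}$ and $\mathcal V_l$. The logarithm of the number of responses allowed by that proposition is at most
\begin{equation}\label{eq:responses}
d_s(q+3\kappa)N_l+C\big(\tau_{l+1}+\cx(\mathcal H_{l+1})\big)\le(d-3/4)\,qN_l,
\end{equation}
by \eqref{eq:condition} and \eqref{eq:scale}, provided that $C_1\ge8C$.

The same proposition gives $\cx(\mathcal H_l)\lesssim M^2N_l$. By Lemma \ref{lem:warren}, $\mathcal H_l$ has at most $2^{C_2M^3N_l}$ sign vectors, where $C_2$ does not depend on $k$. We may therefore fix
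\[
k=\big\lceil\max\{2,\,C_0,\,4C_2M^3\}\big\rceil,
\]
so that
\begin{equation}\label{eq:signs}
\mathcal H_l\ \text{has at most}\ Q^{kN_l/4}\ \text{sign vectors}.
\end{equation}
Finally, let $\tau_l=\tau(k,N_l)$ be given by Proposition \ref{prop:write}.

\paragraph{Step 2: Two invariants.}
A \emph{family} is a set of programs of equal length, all ending in a shift. We run each of them on the target and on the cascade, from their initial states. Any further instructions are encoded by the same letters after every member of a family. Let $\chi_l(u)$ be the sign vector of $\mathcal H_l$ after the cascade has read $u$. Consider two statements.
\begin{description}
\item[$(P_l)$] There is a family $u_1,\dots,u_{k_l}$ whose registers form a pointer set, such that for every word $w$ of length $\tau_l$, the vector $\chi_l(u_jw)$ does not depend on $j$.
\item[$(S_l)$] There is a family of at least $Q^{(d-1/2)N_l}$ programs whose registers are $N_l$-separated and on which $\chi_l$ is constant.
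\end{description}

We first check $(P_0)$. Since $\mathcal H_0=\emptyset$, only the pointers matter. For $C_1$ large we have $Q^{-N_0}\le\rho_k^{-2}$. So we can choose
\[
p_j\in\Theta_{N_0}\cap\big[(2j-2)\rho_k^{-2},\,(2j-1)\rho_k^{-2}\big],\qquad 1\le j\le k.
\]
Let $u_j$ consist of a common number of copies of $\Shift_0$, followed by the translation by $p_j$. The registers $p_j\bm v$ form a pointer set. The number of initial copies is arbitrary and is chosen in Step 6.

\paragraph{Step 3: $(P_l)$ implies $(S_l)$ for $l<M$.}
Take the programs $w_{\bm s}$ of Proposition \ref{prop:write}, with $N=N_l$, for the pointers in $(P_l)$. The vector $\chi_l(u_jw_{\bm s})$ depends only on $\bm s$. By \eqref{eq:signs}, it is constant on a set $\mathcal S$ of at least $A^kQ^{-kN_l/4}$ tables.

The size of $\mathcal S$ is at most the product of the sizes of its $k$ coordinate projections. Hence, for some $j$, the entry $s_j$ takes at least
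\[
AQ^{-N_l/4}\ge Q^{(d-1/2)N_l}
\]
values on $\mathcal S$. Choose one table in $\mathcal S$ for each value. By Proposition \ref{prop:write}, the corresponding programs $u_jw_{\bm s}$ satisfy $(S_l)$.

\paragraph{Step 4: $(S_l)$ implies $(P_{l+1})$.}
After the programs in $(S_l)$, the states of the first $l$ blocks share a sign vector of $\mathcal H_l$. By Proposition \ref{prop:capacity} and \eqref{eq:responses}, the states of the first $l+1$ blocks have at most $Q^{(d-3/4)N_l}$ responses. Thus at least $Q^{N_l/4}$ of the programs have the same response.

By Proposition \ref{prop:read}, there are $k_{l+1}$ of these, say $u_1,\dots,u_{k_{l+1}}$, and one $N_l$-reading program $w_*$, such that the registers after $u_jw_*$ form a pointer set. For every word $w$ of length $\tau_{l+1}$ we have $w_*w\in\mathcal V_l$. So $\chi_{l+1}(u_jw_*w)$ does not depend on $j$. Since $w_*$ ends in a shift, the programs $u_jw_*$ satisfy $(P_{l+1})$.

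\paragraph{Step 5: The final pair.}
By induction, $(P_M)$ holds. It gives programs $u_1,u_2$ with registers $p_1\bm v$ and $p_2\bm v$, where $p_2-p_1\ge Q^{-2\nu}$. Put $m=2\nu+1$, and let $\theta$ be the least multiple of $Q^{-m}$ with $\theta\ge p_1$. Then $\theta<p_1+Q^{-m}<p_2<1$.

Let $w$ consist of $\Zoom_0$ followed by $\Zoom_{a_1},\dots,\Zoom_{a_m}$, where $a_1,\dots,a_m$ are the base-$Q$ digits of $\theta$. Its length is $\tau_M$. It takes $p\bm v$ to $Q^m(p-\theta)_+\bm e_1$, through registers of norm at most $Q^m=Q\rho_2^2$, and it leaves the offset $\bm0$. Therefore
\[
f(u_1w)=0,\qquad f(u_2w)\ge Q^m(Q^{-2\nu}-Q^{-m})=Q-1\ge1.
\]
On the other hand, $\chi_M(u_1w)=\chi_M(u_2w)$. By the definition of $\mathcal H_M$, the outputs of the cascade on these two words have the same sign after each of $0,\dots,D$ blanks.

\paragraph{Step 6: The length.}
Without the initial copies of $\Shift_0$, both words have length
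\[
T_1=\ell_{N_0}+\sum_{l=0}^{M-1}(\tau_l+N_l+d+1)+\tau_M.
\]
This number does not depend on the choices made in Steps 2--5. So we obtain any length $T\ge T_1$ by using $T-T_1$ initial copies. By Step 1, $T_1$ is bounded by a function of $M$ and $D$, uniformly over all cascades. This proves Theorem \ref{thm:main}.

For the assisted network, $k$ and $\rho_k$ are at most $M^C$, so $\tau_l\le M^CN_l$ by Proposition \ref{prop:write}. Together with $\cx(\mathcal H_l)\lesssim M^2N_l$ and \eqref{eq:scale}, this gives
\[
N_{M-1}\le(D+1)M^C,\qquad N_{l-1}\le M^CN_l\quad(1\le l<M),
\]
for a larger $C$. Since $\ell_{N_0}=qN_0+4$, we conclude that $T_1\le(D+1)M^{CM}$, after enlarging $C$ once more. This proves Theorem \ref{thm:rate}. \qed

\subsection{Proofs of the Corollaries}
Both theorems apply to the output of a cascade minus $1/2$, which is again the output of a cascade. The resulting words have $f(u)=0$ and $f(u')\ge1$, while the two outputs are on the same side of $1/2$ or both equal to it. The error is therefore at least $1/2$ on one of them.

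\begin{proof}[Proof of Corollary \ref{cor:hierarchy}]
Padding each block with a zero neuron gives the inclusion. The plain network with $\kappa=d_s$ and choice (a) is a single block of size $d_s+1$. By Theorem \ref{thm:main}, no ReLU ParaRNN of block size $d_s$ recognizes $\{u:f(u)>0\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:open}]
The set $\Sigma^T$ is finite, and the output on each word is continuous in $\bm W$. On some neighborhood of $\bm W$, all these outputs change by less than $1/4$. The error bound follows from the triangle inequality. Replacing the diagonal of $\bm J_d(1)$ by distinct real numbers close to $1$, and undoing the similarity, gives matrices in this neighborhood that are diagonalizable over $\R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The network is a $(d_s,d_s)$-cascade with $M=K(L+1)\le2KL$ blocks. An error below $1/2$ forces $T<(D+1)M^{CM}$, by Theorem \ref{thm:rate}. This is the second claim. For $D=0$ it gives $M\log M>(\log T)/C$, and hence the first.
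\end{proof}

\end{document}
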